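# A Power-Law Limit to the Higher-Order Infinitesimal Jackknife for Huber, Quantile and Other Spline Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The higher-order infinitesimal jackknife (HOIJ) replaces the refits required by cross validation and the bootstrap with a polynomial in the data weights. For smooth losses, each added degree improves the rate of approximation. We determine how well *any* polynomial can do when the derivative of a convex loss is a spline of degree $m$, as in quantile regression ($m=0$) and Huber regression ($m=1$).

We consider unpenalized linear regression in fixed dimension with $N$ IID observations. We assume bounded covariates and scores, a bounded Lipschitz conditional density, a nondegenerate optimum, and positive residual density at some knot. The weights either delete each point independently with probability $\kappa/N\le 1/2$ or are bootstrap weights, for which we set $\kappa=N$. For $m+1\le k\le c\kappa$, we show that the smallest root mean squared error of a degree-$k$ polynomial, whose coefficients may depend on the data in any way, has exact order
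$$N^{-(m+1)}(\kappa/k)^{(2m+1)/4}$$
in probability. For $m\ge1$ and $\kappa\to\infty$, the HOIJ of any fixed order $k\ge m+1$ misses this rate by a factor $\kappa^{1/4}$ unless an explicit polynomial vanishes. Replacing one derivative by a difference quotient attains the fixed-degree rate. For $m\ge1$, $2m+2$ Newton steps that reuse the original Hessian asymptotically beat every polynomial of degree up to $c\kappa$.

## 1 Introduction

Resampling methods ask how an estimate changes when the data are reweighted, and they answer by refitting. Giordano, Jordan and Broderick (2019) answer instead with a Taylor polynomial in the weights, the HOIJ. If the estimating equation has $k+1$ continuous derivatives and is otherwise regular, their Theorem 1 bounds the error of the $k$-th order HOIJ by $O(\delta^{k+1})$. Here $\delta$ measures the effect of the reweighting, and they anticipate $\delta\approx N^{-1/2}$ for the bootstrap. They also argue that the bootstrap calls for order at least two, and they relate their expansion to earlier ones for support vector machines.

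How much of this survives when the derivatives run out? The Huber, pinball and $\epsilon$-insensitive losses are polynomial between finitely many knots. Automatic differentiation returns derivatives of every order for them without complaint. Their population objectives are smoother than the losses themselves. Moreover, one need not use the Taylor coefficients: one could smooth them, rescale them, or learn them from refits. So there are reasons to hope for much more than the existing bound.

We find the order of the best possible error, jointly in the sample size, the size of the perturbation and the degree. For bootstrap weights, and under the assumptions of Section 4.1, the results are as follows.

| Loss | HOIJ, fixed order $k\ge m+1$ (if $Q\not\equiv0$, see Eq. 3) | Best polynomial of degree $m+1\le k\le cN$ |
|---|---|---|
| Quantile, $\epsilon$-insensitive ($m=0$) | undefined | $N^{-3/4}k^{-1/4}$ |
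| Huber, expectile ($m=1$) | $N^{-1}$ | $N^{-5/4}k^{-3/4}$ |
| General $m\ge1$ | $N^{-(m+1)/2}$ | $N^{-(2m+3)/4}k^{-(2m+1)/4}$ |

Beyond degree $m+1$, no fixed number of further terms improves the exponent of $N$. For the Huber bootstrap, the error $N^{-3/2}$ that one expects from two terms with a smooth loss requires degree of order $N^{1/3}$.

## 2 Setup and notation

Let $(x_n,y_n)\in\mathbb R^D\times\mathbb R$, $n\in[N]$, be the data, and let $\rho$ be a convex loss with right derivative $\psi$. Fix a closed ball $\Omega_\theta\subset\mathbb R^D$. For $w\in[0,\infty)^N$, let $\hat\theta(w)$ minimize $\sum_n w_n\rho(y_n-x_n^T\theta)$ over $\Omega_\theta$, taking the minimizer of least norm if there are several. Write
$$g_n(\theta):=-x_n\psi(y_n-x_n^T\theta),\qquad G(\theta,w):=\frac1N\sum_{n=1}^N w_ng_n(\theta).$$
Derivatives of $\psi$ are taken from the right. We set $H(\theta,w):=\frac1N\sum_n w_nx_nx_n^T\psi'(y_n-x_n^T\theta)$, $\hat\theta:=\hat\theta(1_N)$ and $\hat H:=H(\hat\theta,1_N)$.

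The HOIJ $\hat\theta^{\mathrm{IJ}}_k(w)$ is the degree-$k$ truncation of the formal power series in $w-1_N$ that solves $G=0$, computed from these derivatives at $\hat\theta$.

**Definition 1 (Weights).** Let $w=\sum_{i=1}^N\zeta_i$, where the *draws* $\zeta_i$ are independent of each other and of the data. We consider two schemes, in which $\mathbf e_n$ is the $n$-th basis vector.

- *CV.* For some $1\le\kappa\le N/2$, $\zeta_i=\chi_i\mathbf e_i/(1-\kappa/N)$ with $\chi_i\sim\mathrm{Bernoulli}(1-\kappa/N)$.
- *Bootstrap.* $\zeta_i=\mathbf e_{I_i}$ with $I_i$ uniform on $[N]$, and $\kappa:=N$.

In both schemes $\mathbb Ew=1_N$. The CV weights leave out $\kappa$ points on average, and their normalization does not affect the refit.

**Definition 2 (Best polynomial error).** With $\mathbb E_w$ denoting expectation given the data, let
$$\mathcal E_k^2:=\inf\left\{\mathbb E_w\|\hat\theta(w)-P(w)\|^2:\ P:\mathbb R^N\to\mathbb R^D\text{ a polynomial of degree at most }k\right\}.$$

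The infimum is taken after the data are seen, so $P$ may depend on the data and on their distribution.

Norms are Euclidean unless marked. The constants $c,C,C_q$ may depend on the loss, the data distribution and $\Omega_\theta$, but not on $N$, $\kappa$, $k$ or the sampling fraction $p$ introduced below. We write $X\prec a$ if $(\mathbb E|X|^q)^{1/q}\le C_qa$ for every $q\ge1$. Bounds containing $C_q$ are asserted for every $q$.

## 3 Expanding across a knot

We first isolate what a Taylor series misses, postponing regularity conditions to Section 4.1. Suppose that
$$\psi(s)=\psi_0(s)+\sum_{l=1}^Lb_l\frac{(s-a_l)_+^m}{m!},\tag{1}$$
where $\psi_0$ is a polynomial of degree at most $m$ and $(s)_+^0:=1\{s\ge0\}$.

Let $\pi_n(\theta,u)$ be the Taylor polynomial of $u\mapsto g_n(\theta+u)$, which has degree at most $m$. The remainder $\varepsilon_n(\theta,u):=g_n(\theta+u)-\pi_n(\theta,u)$ equals
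$$\varepsilon_n(\theta,u)=-x_n\sum_lb_l\,\tau(y_n-x_n^T\theta-a_l,\,-x_n^Tu),\qquad \tau(s,t):=\frac{(s+t)^m}{m!}\big(1\{s+t\ge0\}-1\{s\ge0\}\big).\tag{2}$$
Note that $|\tau(s,t)|\le|t|^m1\{|s|\le|t|\}$ and $\int\tau(s,t)\,ds=t^{m+1}/(m+1)!$.

Let $f(y\mid x)$ be the conditional density and $\theta_*$ the population optimum. Define the homogeneous polynomial
$$Q(u):=-\frac1{(m+1)!}\,\mathbb E\Big[x\,(-x^Tu)^{m+1}\sum_lb_lf(a_l+x^T\theta_*\mid x)\Big].\tag{3}$$
If $x$ is bounded and $f$ is Lipschitz in $y$, the two properties of $\tau$ show that $\bar\varepsilon(\theta,u):=\mathbb E\varepsilon_n(\theta,u)$ satisfies
$$\|\bar\varepsilon(\theta,u)-Q(u)\|\le C\|u\|^{m+1}\big(\|u\|+\|\theta-\theta_*\|\big).\tag{4}$$
With $\bar w:=\frac1N\sum_nw_n$, we have the exact decomposition
$$G(\theta+u,w)=\frac1N\sum_nw_n\pi_n(\theta,u)+\bar w\,\bar\varepsilon(\theta,u)+R(\theta,u,w),\tag{5}$$
where
$$R(\theta,u,w):=\frac1N\sum_nw_n\big(\varepsilon_n(\theta,u)-\bar\varepsilon(\theta,u)\big).$$

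Informally, a move of length $h$ carries about $Nh$ residuals across a knot. The HOIJ keeps only the first term of Eq. 5. The second term has size $h^{m+1}$, but it is nearly a polynomial, so better coefficients can absorb it. The third has size $N^{-1/2}h^{m+1/2}$ and is equally rough at every scale down to $1/N$.

We will show that a polynomial of degree $k$ can follow this roughness only down to the scale produced by redrawing a fraction $1/k$ of the weights.

## 4 Assumptions and Formal Results

### 4.1 Assumptions

**Assumption 1 (Spline loss).** The loss is convex, and Eq. 1 holds with $m\ge0$, $L\ge1$, distinct knots $a_l$ and nonzero $b_l$.

**Assumption 2 (Data).** The observations are IID. For some $B\ge1$, almost surely $\|x\|\le B$ and $|\psi^{(j)}(y-x^T\theta)|\le B$ for all $j\le m$ and $\theta\in\Omega_\theta$. The density $f(\cdot\mid x)$ is bounded by $B$ and is $B$-Lipschitz on $\mathbb R$.

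The bound on $\psi^{(j)}$ is automatic for the pinball, $\epsilon$-insensitive and Huber losses. For other losses it holds if $y$ is bounded. Under Assumptions 1 and 2, $\bar G(\theta):=\mathbb Eg_n(\theta)$ has a Lipschitz derivative on $\Omega_\theta$.

**Assumption 3 (Nondegenerate optimum).** $\bar G$ vanishes at an interior point $\theta_*$ of $\Omega_\theta$. The matrices $\bar H:=\nabla\bar G(\theta_*)$ and $\Sigma:=\mathrm{Cov}(g_n(\theta_*))$ are positive definite.

The last assumption is needed only for lower bounds.

**Assumption 4 (Active knot).** For some $l$, with positive probability $x\ne0$ and $f(a_l+x^T\theta_*\mid x)>0$.

### 4.2 Controlling the error

We study the refit when most of the draws are held fixed.

**Definition 3 (Partial resampling).** Fix $p\in(0,1]$ with $p\kappa\ge1$. Let $S\subseteq[N]$ contain each index independently with probability $p$, independently of the data and the draws. Set
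$$w^0:=\sum_{i\notin S}\zeta_i+\sum_{i\in S}\mathbb E\zeta_i,\qquad\xi:=w-w^0,\qquad\theta^0:=\hat\theta(w^0),$$
$$h:=\frac{\sqrt{p\kappa}}N,\qquad\sigma=\sigma(p):=N^{-1/2}h^{m+1/2}=N^{-(m+1)}(p\kappa)^{(2m+1)/4}.$$

Thus $N^{-1}\le h\le N^{-1/2}$. When $p=1$, we have $w^0=1_N$ and $\theta^0=\hat\theta$.

**Lemma 1.** *(Proof in Appendix B.) Under Assumptions 1–3, there is a polynomial $U$ of degree at most $m+1$, with coefficients determined by the data and $w^0$, such that*
$$\|\hat\theta(w)-\theta^0-U(\xi)\|\prec\sigma.$$
*Along any sequence with $p\kappa\to\infty$,*
$$\hat\theta(w)-\theta^0=U(\xi)-\bar H^{-1}R\big(\theta^0,\hat\theta(w)-\theta^0,w\big)+o_P(\sigma).\tag{6}$$

To test against all polynomials at once, we use differences that annihilate them.

**Definition 4 (Mixed difference).** Fix an integer $r\ge m+2$. Assign each index in $S$ independently and uniformly to one of the groups $S_1,\dots,S_r$. Let $(\zeta_i')$ be an independent copy of $(\zeta_i)$. For $\alpha\in\{0,1\}^r$, form $w^\alpha$ from $w$ by replacing $\zeta_i$ with $\zeta_i'$ in every group $S_j$ with $\alpha_j=1$. For a function $F$ of the weights, set
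$$\Delta F:=\sum_\alpha(-1)^{|\alpha|}F(w^\alpha).$$

Given the data and $w^0$, each $w^\alpha$ has the law of $w$. Since $w^\alpha$ is affine in $\alpha$, we have $\Delta P=0$ for every polynomial $P$ of degree less than $r$. In the next lemma, constants may also depend on $r$.

**Lemma 2.** *(Proof in Appendix B.)*

*(a) Under Assumptions 1–3, $\|\Delta\hat\theta\|\prec\sigma$.*

*(b) Under Assumptions 1–4, for every $\eta>0$ there is $c>0$ such that $\mathbb P(\|\Delta\hat\theta\|\le c\sigma)\le\eta$ whenever $p\le c$ and $p\kappa\ge1/c$.*

Now fix the data. Let $\hat\theta(w)=\sum_{J\subseteq[N]}F_J$ be the Hoeffding decomposition in the independent draws, and put $W_j:=\sum_{|J|=j}\mathbb E_w\|F_J\|^2$. Let $\phi_p(j)$ be the probability that a given set of $j$ indices meets all $r$ groups.

**Lemma 3.** *We have*
$$\mathcal E_k^2=\sum_{j>k}W_j\qquad\text{and}\qquad\Phi(p):=\mathbb E_w\|\Delta\hat\theta\|^2=2^r\sum_j\phi_p(j)W_j.$$

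*Proof.* A polynomial of degree $k$ in $w$ is a sum of functions of at most $k$ draws each. It remains to see that $\sum_{|J|\le k}F_J$ is itself such a polynomial. For CV, every function of $k$ draws is multilinear in the corresponding weights. For the bootstrap, the sum is symmetric in the draws, so it is a linear combination of the statistics
$$\sum_{i_1,\dots,i_j\text{ distinct}}1\{I_{i_1}=n_1,\dots,I_{i_j}=n_j\},\qquad j\le k.$$
Each of these is a product of falling factorials of the counts, of total degree $j$. This proves the first identity.

Given the groups, $\Delta F_J=0$ unless $J$ meets all of them. For the remaining sets $J$, the terms indexed by distinct pairs $(J,\alpha)$ are orthogonal, because some $\zeta_i$ or $\zeta'_i$ enters only one of the two. This gives the second identity. ∎

**Theorem 1.** *Let Assumptions 1–4 hold, and let $w$ follow either scheme of Definition 1.*

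*(i) For all $m+1\le k\le\kappa$,*
$$\big(\mathbb E\,\mathcal E_k^2\big)^{1/2}\le C\,N^{-(m+1)}(\kappa/k)^{(2m+1)/4}.$$

*(ii) For every $\eta>0$ there is $c>0$ such that, for each $N$, $\kappa$ and $m+1\le k\le c\kappa$, with probability at least $1-\eta$ over the data,*
$$\mathcal E_k\ge c\,N^{-(m+1)}(\kappa/k)^{(2m+1)/4}.$$

*Proof.* Take $r=m+2$ and $a=m+1/2$, so that $\sigma(p)^2=\sigma(1)^2p^a$.

(i) Take $p=1/k$. A set of $j\ge k+1\ge r$ indices contains $r$ disjoint blocks, each of size at least $k/(2r)$. The $i$-th block meets $S_i$ with probability at least $1-e^{-1/(2r^2)}$, and these events are independent. Hence $\phi_p(j)\ge c$ for all $j>k$. Lemmas 3 and 2(a) give
$$\mathbb E\,\mathcal E_k^2\le C\,\mathbb E\,\Phi(1/k)\le C\sigma(1)^2k^{-a}.$$

(ii) We have $\phi_p(j)=0$ for $j<r$, and $\phi_p(j)\le\min\{1,(pj)^r\}$ by a union bound. Therefore
$$2^{-r}\Phi(p)\le p^r\sum_{j=r}^kj^rW_j+\mathcal E_k^2.\tag{7}$$
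Summation by parts and part (i) give
$$\mathbb E\sum_{j=r}^kj^rW_j\le C\sum_{i=r-1}^{k-1}i^{r-1}\,\mathbb E\,\mathcal E_i^2\le C\sigma(1)^2k^{r-a}.$$
So, with probability at least $1-\eta/2$, the sum in Eq. 7 is at most $C_\eta\sigma(1)^2k^{r-a}$.

Let $c_1$ be the constant of Lemma 2(b) at level $\eta/4$, and suppose that $p\le c_1$ and $p\kappa\ge1/c_1$. By Markov's inequality, with probability at least $1-\eta/2$ over the data, the event $\|\Delta\hat\theta\|>c_1\sigma(p)$ has conditional probability at least $1/2$. In that case $\Phi(p)\ge c_1^2\sigma(p)^2/2$.

Put $p=\epsilon/k$. On the intersection of the two events, Eq. 7 gives
$$\mathcal E_k^2\ge\big(2^{-r-1}c_1^2\epsilon^a-C_\eta\epsilon^r\big)\,\sigma(1)^2k^{-a}.$$
Since $r>a$, some fixed $\epsilon\le c_1$ makes the bracket positive. The requirement $p\kappa\ge1/c_1$ then reads $k\le\epsilon c_1\kappa$. ∎

At a fixed degree, the lower bound does not come from rare weight vectors.

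**Corollary 1.** *Under Assumptions 1–4, for each $k$ there is $c_k>0$ such that, if $\kappa\ge1/c_k$, every data-dependent polynomial $P$ of degree at most $k$ satisfies*
$$\mathbb P\big(\|\hat\theta(w)-P(w)\|>c_k\sigma(1)\big)\ge c_k.$$

*Proof.* Apply Lemma 2(b) with $r=\max\{k+1,m+2\}$, $\eta=1/2$ and $p=c$. We have $\Delta\hat\theta=\Delta(\hat\theta-P)$, which is a signed sum of $2^r$ terms, each distributed as $\hat\theta(w)-P(w)$. A union bound finishes the proof. ∎

### 4.3 The error of the Taylor series

The HOIJ does not in general reach the optimal rate. Let $u_1:=\hat\theta^{\mathrm{IJ}}_1(w)-\hat\theta$.

**Proposition 1.** *(Proof in Appendix B.) Let Assumptions 1–3 hold with $m\ge1$, fix $k\ge m+1$, and let $\kappa\to\infty$. Then*
$$\hat\theta(w)-\hat\theta^{\mathrm{IJ}}_k(w)=-\hat H^{-1}Q(u_1)+O_P(\sigma(1)).$$
*If $Q\not\equiv0$, the error has exact order $(\sqrt\kappa/N)^{m+1}=\kappa^{1/4}\sigma(1)$ in probability.*

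Consider, for example, a linear model with an intercept and errors independent of $x$. For the Huber loss, $Q\not\equiv0$ exactly when the residual density differs at the two knots. In that case the HOIJ bootstrap has error of order $N^{-1}$ at every fixed order $k\ge2$.

### 4.4 A note on the bootstrap

Write $\delta=N^{-1/2}$. For $m\ge2$, the function $g_n$ has $m-1$ continuous derivatives, so Theorem 1 of Giordano et al. (2019) offers at most the rate $\delta^{m-1}$. Proposition 1 shows that the HOIJ in fact reaches $\delta^{m+1}$. Theorem 1 shows that other coefficients reach $\delta^{m+3/2}$, and that no polynomial of bounded degree does better.

These statements concern the error in individual replicates. Approximating only their distribution is a different problem, and it can be easier (compare Portnoy, 2012).

## 5 Computation

The fixed-degree rate can be attained from the data alone. Automatic differentiation reports $\psi^{(m+1)}\equiv0$, which discards the point masses at the knots. Let $\hat\theta^+(w)$ be the output of the HOIJ recursion of order $m+1$ when $\psi^{(m+1)}$ is replaced by
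$$\psi_\nu(s):=\frac{\psi^{(m)}(s+\nu)-\psi^{(m)}(s-\nu)}{2\nu},\qquad\nu:=N^{-1/3}.$$
Equivalently, define
$$\hat Q(u):=-\frac1{N(m+1)!}\sum_nx_n(-x_n^Tu)^{m+1}\psi_\nu(y_n-x_n^T\hat\theta).$$
For $m\ge1$,
$$\hat\theta^+(w)=\hat\theta^{\mathrm{IJ}}_{m+1}(w)-\hat H^{-1}\hat Q(u_1),$$
which costs one more pass over the data and no new factorization. For $m=0$, $\hat\theta^+$ is the linear infinitesimal jackknife with the kernel Hessian of Powell (1991).

**Proposition 2.** *(Proof in Appendix B.) Under Assumptions 1–3, as $N\to\infty$,*
$$\big(\mathbb E_w\|\hat\theta(w)-\hat\theta^+(w)\|^2\big)^{1/2}=O_P(\sigma(1)).$$

Faster rates require either a growing degree or a method that is not polynomial. The second option is cheap. Let $\theta_0:=\hat\theta$, and let $\theta_{j+1}$ be the projection of $\theta_j-\hat H^{-1}G(\theta_j,w)$ onto $\Omega_\theta$.

**Proposition 3.** *(Proof in Appendix B.) Under Assumptions 1–3 with $m\ge1$, for each fixed $j$ and as $N\to\infty$,*
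$$\big(\mathbb E_w\|\hat\theta(w)-\theta_j\|^2\big)^{1/2}=O_P\big((\sqrt\kappa/N)^{j+1}\big).$$

With $j=2m+2$ this is $o_P(N^{-(m+1)})$. It is therefore below the lower bound of Theorem 1 throughout the range $k\le c\kappa$. For the Huber bootstrap, four passes with the original Hessian asymptotically beat every polynomial of degree up to $cN$.

## 6 Related work

Higher-order expansions in the weights were used for kernel methods by Debruyne et al. (2008) and Liu et al. (2014), and were analyzed in general by Giordano et al. (2019). Wilson et al. (2020) give higher-order guarantees for smooth objectives and counterexamples for non-smooth penalties. Rubinstein and Hopkins (2026) find the errors of the influence function and the Newton step, up to logarithms, for Gaussian logistic regression. These works concern particular approximations, whereas Theorem 1 concerns every polynomial.

Fractional exponents for non-smooth estimators are classical. The $N^{-3/4}$ remainder in the linear expansion of a sample quantile is due to Bahadur (1966) and Kiefer (1967), and Duttweiler (1973) computed its mean square. For M-estimators, see Jurečková and Sen (1987), Arcones (1996), Omelka (2010) and Franguridi et al. (2020). Eq. 5 follows this tradition, and we make no claim to the idea that a local empirical process sets the exponent of $N$. That literature studies the remainder of a specified low-order expansion. To our knowledge, the lower bound over all data-dependent polynomials and the sharp dependence on the degree are new, even for the sample median.

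Saunshi et al. (2023) identify the error of the best linear datamodel (Ilyas et al., 2022) with a Fourier tail and bound it through noise stability. The first identity of Lemma 3 is the higher-degree form of their observation. Gunn (2026) sketches high-order expansions in the weights under an assumption of rapidly decaying Taylor coefficients, and asks about a Fourier analogue. Theorem 1 shows that, in our setting and range of degrees, the Fourier tail decays only as a power.

Several of our tools are borrowed. Passing between tails and random restrictions goes back to Linial et al. (1993). The $k^{-1/2}$ decay of $\mathcal E_k^2$ at $m=0$ parallels the Fourier tail of the majority function (O'Donnell, 2014). Eq. 7 is an analogue of the inverse theorems of approximation theory (DeVore and Lorentz, 1993). The iteration in Proposition 3 is the $k$-step bootstrap of Davidson and MacKinnon (1999) and Andrews (2002), and it is included for the comparison.

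## 7 Conclusion

For regular fixed-dimensional regression with a spline loss, we have found the order of the best polynomial approximation to CV and bootstrap refits at every degree from $m+1$ to $c\kappa$. A corrected HOIJ of order $m+1$ is rate-optimal among polynomials of bounded degree. We have not determined the sharp constants, and we have not treated growing dimension, penalties, or folds of exactly fixed size.

## References

- Andrews, D. (2002). Higher-order improvements of a computationally attractive $k$-step bootstrap for extremum estimators. *Econometrica* 70.
- Arcones, M. (1996). The Bahadur–Kiefer representation of $L_p$ regression estimators. *Econometric Theory* 12.
- Bahadur, R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37.
- Davidson, R. and MacKinnon, J. (1999). Bootstrap testing in nonlinear models. *Int. Econ. Rev.* 40.
- Debruyne, M., Hubert, M. and Suykens, J. (2008). Model selection in kernel based regression using the influence function. *JMLR* 9.
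- DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.
- Duttweiler, D. (1973). The mean-square error of Bahadur's order-statistic approximation. *Ann. Statist.* 1.
- Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.
- Franguridi, G., Gafarov, B. and Wüthrich, K. (2020). Bias correction for quantile regression estimators. arXiv:2011.03073.
- Giordano, R., Jordan, M. I. and Broderick, T. (2019). A higher-order Swiss Army infinitesimal jackknife. arXiv:1907.12116.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- Gunn, S. (2026). How to sketch a learning algorithm. arXiv:2604.07328.
- Ilyas, A., Park, S., Engstrom, L., Leclerc, G. and Madry, A. (2022). Datamodels: predicting predictions from training data. *ICML*.
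- Jurečková, J. and Sen, P. K. (1987). A second-order asymptotic distributional representation of M-estimators with discontinuous score functions. *Ann. Probab.* 15.
- Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38.
- Linial, N., Mansour, Y. and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *J. ACM* 40.
- Liu, Y., Jiang, S. and Liao, S. (2014). Efficient approximation of cross-validation for kernel methods using Bouligand influence function. *ICML*.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Omelka, M. (2010). Second-order asymptotic representation of M-estimators in a linear model. *IMS Collections* 7.
- Pollard, D. (1990). *Empirical Processes: Theory and Applications*. IMS.
- Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.* 40.
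- Powell, J. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*. Cambridge University Press.
- Rubinstein, I. and Hopkins, S. (2026). On the accuracy of Newton step and influence function data attributions. *ICML*; arXiv:2512.12572.
- Saunshi, N., Gupta, A., Braverman, M. and Arora, S. (2023). Understanding influence functions and datamodels via harmonic analysis. *ICLR*; arXiv:2210.01072.
- Wilson, A., Kasy, M. and Mackey, L. (2020). Approximate cross-validation: guarantees for model assessment and selection. *AISTATS*; arXiv:2003.00617.

## Appendix A: Supporting lemmas

Assumptions 1–3 are in force throughout. We take $N$ larger than a constant, since smaller $N$ is covered by adjusting the constants. The *resampling variables* are the $\zeta_i$, the $\zeta_i'$ and the groups. All $\sigma$-fields are completed. Define
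$$\mathcal N_\vartheta(s):=\Big\{n:\min_l|y_n-x_n^T\vartheta-a_l|\le Bs\Big\}.$$
For fixed $\vartheta$, each index belongs to this set with probability at most $Cs$.

Since $G(\theta,v)$ is a subgradient of the weighted objective,
$$\big\langle G(\theta,v),\ \hat\theta(v)-\theta\big\rangle\le0\qquad\text{for all }\theta\in\Omega_\theta.\tag{8}$$

We use two published inequalities.

**Lemma 4.** *(a) (Pollard, 1990, Sections 4 and 7.) Let $z_n$ be IID, let $v_n$ be deterministic, and let $\mathcal C$ be a class of functions with VC-subgraph index at most $V$ and envelope $F$. Then, for $q\ge1$,*
$$\mathbb E\sup_{\varphi\in\mathcal C}\Big|\sum_nv_n\big(\varphi(z_n)-\mathbb E\varphi(z_n)\big)\Big|^q\le C_{q,V}\,\mathbb E\Big(\sum_nv_n^2F(z_n)^2\Big)^{q/2}.$$

*(b) (Esseen, 1968.) For a random vector $Y\in\mathbb R^D$ and any $c>0$,*
$$\sup_z\mathbb P(\|Y-z\|\le1)\le C_{c,D}\int_{\|\omega\|\le c}\big|\mathbb Ee^{i\omega^TY}\big|\,d\omega.$$

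We apply part (a) coordinatewise, conditionally on the weights. Every class below is piecewise polynomial in the parameter, with bounded degree and with pieces defined by a bounded number of linear inequalities. Its VC index is therefore bounded (Goldberg and Jerrum, 1995).

**Lemma 5.** *Let $v$ be $w$ or $w^0$.*

*(a) We have $\sum_nv_n\le2N$, $v_n\prec1$ and $\bar v-1\prec N^{-1/2}$. Except with probability $Ce^{-cN}$, at least $N/4$ entries of $v$ are at least $1/2$.*

*(b) We have $\|\hat\theta(v)-\theta_*\|\prec N^{-1/2}$. If $m\ge1$, then $\|H(\hat\theta(v),v)-\bar H\|\prec N^{-1/2}$.*

*(c) For fixed $\vartheta$, $s\ge1/N$ and $j\in\{1,2\}$,*
$$\sum_{n\in\mathcal N_\vartheta(s)}v_n^j\prec Ns\qquad\text{and}\qquad\sup_{\|\theta-\vartheta\|\le s,\ \|u\|\le s}\|R(\theta,u,v)\|\prec N^{-1/2}s^{m+1/2}.$$

*Proof.* (a) The first three claims are elementary. For CV, $v_n\ge1$ whenever $\chi_n=1$, and Hoeffding's inequality applies. For the bootstrap, either $v=w^0$ with $|S|\ge N/2$, in which case every entry is at least $1/2$, or $v$ counts at least $N/2$ uniform draws. On average these draws hit at least $(1-e^{-1/2})N$ distinct indices, and the bounded differences inequality applies.

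(b) Lemma 4(a) and part (a) give $\sup_{\Omega_\theta}\|G(\theta,v)-\bar G(\theta)\|\prec N^{-1/2}$. For $m\ge1$ they give the same bound for $H(\theta,v)-\nabla\bar G(\theta)$. By Assumption 3, convexity and compactness,
$$\langle\bar G(\theta),\theta-\theta_*\rangle\ge c\|\theta-\theta_*\|^2\qquad\text{on }\Omega_\theta.$$
Eq. 8 at the midpoint of $\theta_*$ and $\hat\theta(v)$ gives the first claim. The second follows because $\nabla\bar G$ is Lipschitz.

(c) Given $v$, Rosenthal's inequality bounds the $q$-th moment of the sum by
$$C_q\Big[\Big(s\sum_nv_n^j\Big)^q+s\sum_nv_n^{jq}\Big].$$
This has expectation at most $C_q(Ns)^q$. By Eq. 2, the functions $\varepsilon_n(\theta,u)$ in the supremum have envelope $Cs^m1\{n\in\mathcal N_\vartheta(2s)\}$. Now apply Lemma 4(a). ∎

We need to use statements like Lemma 5(c) at the fitted value. The fit depends on all the data, and its sampling error can be much larger than $s$. A union bound over centers would cost a logarithm in the upper bound and would not give the lower bound. The next lemma avoids this.

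Let $\Omega_*$ be a sufficiently small fixed closed ball about $\theta_*$, and let $\Gamma$ be a maximal $1/N$-separated subset of it. For $v\in\{w,w^0\}$, let $\hat\vartheta$ be a point of $\Gamma$ nearest to $\hat\theta(v)$. By Lemma 5(b), $\|\hat\theta(v)-\hat\vartheta\|\le1/N$ except with probability $C_qN^{-q}$.

**Lemma 6 (Transfer to the fitted value).** *Let $1/N\le s\le N^{-1/4}$, and let $T\subseteq[N]$ be determined by the resampling variables. Let $\mathcal F_\vartheta$ be generated by the resampling variables, the set $\mathcal N_\vartheta(s)$, and the observations indexed by $T\cup\mathcal N_\vartheta(s)$. If $A_\vartheta\in\mathcal F_\vartheta$ and $\mathbb P(A_\vartheta)\le\gamma$ for all $\vartheta\in\Gamma$, then*
$$\mathbb P\big(A_{\hat\vartheta},\ |T|\le N/16\big)\le C\gamma^{1/4}+C_qN^{-q}.$$
*In addition, if $m=0$, then $\mathbb P(N\|G(\hat\theta(v),v)\|>t)\le C_qt^{-q}$ for $1\le t\le N$.*

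*Proof.* Put $M_\vartheta:=\sum_{n\in\mathcal N_\vartheta(1/N)}v_n$. This is $\mathcal F_\vartheta$-measurable, and $M_\vartheta\prec1$ by Lemma 5(c).

Suppose that $\|\hat\theta(v)-\vartheta\|\le1/N$. Then $\hat\theta(v)$ is an interior minimizer, so $\sum_nv_n\tilde g_n=0$ for some subgradients $\tilde g_n$ of the individual losses at $\hat\theta(v)$. For $n\notin\mathcal N_\vartheta(1/N)$, the residual meets no knot between $\vartheta$ and $\hat\theta(v)$. Hence $\tilde g_n=g_n(\hat\theta(v))$ and $\|\tilde g_n-g_n(\vartheta)\|\le C/N$. The other terms are bounded. It follows that
$$N\|G(\vartheta,v)\|\le C(1+M_\vartheta)\qquad\text{and}\qquad N\|G(\hat\theta(v),v)\|\le CM_\vartheta.\tag{9}$$

Except with probability $Ce^{-cN}$, we have $|\mathcal N_\vartheta(s)|\le N/16$ and the last claim of Lemma 5(a) holds. At most $N/16$ entries of $v$ exceed $32$. So, if also $|T|\le N/16$, at least $N/16$ indices outside $T\cup\mathcal N_\vartheta(s)$ have $v_n\in[1/2,32]$.

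Given $\mathcal F_\vartheta$, the observations outside $T\cup\mathcal N_\vartheta(s)$ are IID. Their law is the original one conditioned on an event of probability $1-O(N^{-1/4})$. Because $\Omega_*$ is small, the bounded vectors $g_n(\vartheta)$ then have conditional covariance at least $\Sigma/2$. The conditional characteristic function of $NG(\vartheta,v)$ therefore has modulus at most $e^{-cN\|\omega\|^2}$ for $\|\omega\|\le c$.

By Lemma 4(b) and a covering by unit balls, the first inequality in Eq. 9 has conditional probability at most $C(1+M_\vartheta)^DN^{-D/2}$. The Cauchy–Schwarz inequality now gives
$$\mathbb P\big(A_\vartheta,\ |T|\le N/16,\ \|\hat\theta(v)-\vartheta\|\le1/N\big)\le C\gamma^{1/2}N^{-D/2}+Ce^{-cN}.$$

For $t\ge1$, at most $C(t\sqrt N)^D$ points of $\Gamma$ lie within $tN^{-1/2}+N^{-1}$ of $\theta_*$, and $|\Gamma|\le CN^D$. Also $\mathbb P(\|\hat\theta(v)-\theta_*\|>tN^{-1/2})\le Ct^{-D}$. Summing over these points bounds the required probability by
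$$Ct^{-D}+Ct^D\gamma^{1/2}+C_qN^{-q}.$$
Take $t=\gamma^{-1/(4D)}$.

The last claim follows from the second inequality in Eq. 9, on applying the first claim with $T=\emptyset$ and $A_\vartheta=\{CM_\vartheta>t\}$. ∎

## Appendix B: Omitted proofs

We use the following criterion. Suppose that $0\le X\le N^C$ almost surely, and that $\mathbb P(X>Ct^C)\le C_qt^{-q}$ for all $q$ and all $t_0\le t\le N^{1/24}$. Then $X\prec1$.

### Proof of Lemma 1

*Step 1: the polynomial.* Define
$$\Pi(u,\xi):=\frac1N\sum_n(w^0_n+\xi_n)\pi_n(\theta^0,u)+Q(u)=A_0+\sum_{j=1}^{m+1}A_j[u]^j+\sum_{j=0}^m\Xi_j[u]^j.$$
Here $A_j[u]^j$ is the degree-$j$ part of $\Pi(u,0)$, and the arrays $\Xi_j$ are linear in $\xi$. All these arrays are bounded by a constant.

We have $A_0=G(\theta^0,w^0)$. If $m\ge1$, this vanishes whenever $\theta^0$ is interior. If $m=0$, it is controlled by Lemma 6, and $\sigma\ge1/N$. Also $A_1=H(\theta^0,w^0)$ if $m\ge1$, and $A_1=\bar H$ if $m=0$. In both cases $\|A_1-\bar H\|\prec N^{-1/2}$.

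Condition on the data, on $S$, and on the draws outside $S$. Each $\Xi_j$ is then a sum of independent centered terms bounded by $C/N\le Ch$, with total variance at most $C\kappa|S|/N^3$. Since $|S|\prec pN$, Bernstein's inequality gives
$$\beta:=\max_j\|\Xi_j\|\prec h.$$

Let $\lambda$ be the least eigenvalue of $\bar H$. If $\|A_1-\bar H\|>\lambda/2$, set $U=0$. Otherwise, substitute $u=\sum_{j\ge1}z^ju_j$ into $\Pi(u,z\xi)-A_0$ and equate the coefficient of each power of the scalar $z$ to zero. This determines the $u_j$ recursively, by inverting only $A_1$. Each $u_j$ is homogeneous of degree $j$ in $\xi$, with $\|u_j\|\le C_j\beta^j$, and $u_1=-A_1^{-1}\Xi_0$. Set $U:=u_1+\dots+u_{m+1}$. Then
$$\|U\|\le C\beta,\qquad\|\Pi(U,\xi)-A_0\|\le C\beta^{m+2}.\tag{10}$$
For $\|u\|\le1$ we also have
$$\|\partial_u\Pi(u,\xi)-\bar H\|\le\|A_1-\bar H\|+C(\beta+\|u\|),\tag{11}$$
and Eqs. 4 and 5 give
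$$\|G(\theta^0+u,w)-\Pi(u,\xi)-R(\theta^0,u,w)\|\le C\|u\|^{m+1}\big(\|u\|+\|\theta^0-\theta_*\|+|\bar w-1|\big).\tag{12}$$

*Step 2: the moment bound.* Let $t_0\le t\le N^{1/24}$, and put
$$s:=t^4h\le N^{-1/3},\qquad\sigma_s:=N^{-1/2}s^{m+1/2}=t^{4m+2}\sigma.$$
With probability at least $1-C_qt^{-q}$, all of the following hold:
$$\|\theta^0-\theta_*\|+|\bar w-1|+\|A_1-\bar H\|\le tN^{-1/2},\qquad\beta\le th,\qquad\|A_0\|\le t\sigma,$$
$$\sup_{\|u\|\le s}\|R(\theta^0,u,w)\|\le t\sigma_s.$$
For the last bound, note that the supremum in Lemma 5(c) is $\mathcal F_\vartheta$-measurable at scale $2s$. Then apply Lemma 6 with $v=w^0$ and $T=\emptyset$.

Work on this event. Since $s\le N^{-1/3}$, we have $s^{m+2}\le\sigma_s$. Eqs. 10–12 then show that, for every unit vector $e$ and every $\epsilon\ge0$ with $\|U\|+\epsilon\le s$,
$$\big\langle G(\theta^0+U+\epsilon e,\,w),\,e\big\rangle\ge\lambda\epsilon/2-Ct\sigma_s.$$
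Choose $\epsilon=C't\sigma_s$, with $C'$ large enough to make the right side positive. This choice is admissible once $t_0$ is large, because $\|U\|\le Cs/t^3$ and $t\sigma_s\le ts(Ns)^{-1/2}\le s/t$.

If $\|\hat\theta(w)-\theta^0-U\|>\epsilon$, taking $e$ in the direction of this vector contradicts Eq. 8. Hence
$$\|\hat\theta(w)-\theta^0-U\|\le C't^{4m+3}\sigma.$$
The left side is always bounded by a constant, and $\sigma\ge N^{-(m+1)}$. The criterion above gives the first claim.

*Step 3: the expansion.* Let $p\kappa\to\infty$, so that $Nh\to\infty$. Put $u:=\hat\theta(w)-\theta^0$, which is $O_P(h)$.

Both $G(\hat\theta(w),w)$ and $A_0$ are $o_P(\sigma)$. For $m\ge1$ they vanish with probability tending to one. For $m=0$ they are $O_P(1/N)$ by Lemma 6, while $N\sigma=\sqrt{Nh}\to\infty$. The bounds in Eq. 12 and in the second part of Eq. 10 are $O_P(h^{m+1}N^{-1/2})=o_P(\sigma)$. Thus
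$$\Pi(u,\xi)-\Pi(U,\xi)=-R(\theta^0,u,w)+o_P(\sigma).$$
By Eq. 11 and Step 2, the left side equals $\bar H(u-U)+o_P(\sigma)$. This proves Eq. 6. ∎

### Proof of Lemma 2

Write $\xi^\alpha:=w^\alpha-w^0$ and $u^\alpha:=\hat\theta(w^\alpha)-\theta^0$. The polynomial $U$ is the same for every $\alpha$ and has degree less than $r$. Hence
$$\Delta\hat\theta=\sum_\alpha(-1)^{|\alpha|}\big(u^\alpha-U(\xi^\alpha)\big),$$
and part (a) follows from Lemma 1.

For part (b), it suffices to show that $\mathbb P(\|\Delta\hat\theta\|\le c_N\sigma)\to0$ along every sequence with $p\to0$, $p\kappa\to\infty$ and $c_N\to0$.

*Step 1: the displacements depend essentially on few observations.* Let $T:=S$ for CV, and let $T:=\{I_i,I_i':i\in S\}$ for the bootstrap. Then $\mathbb E|T|\le2pN$, and $w_n^\alpha=w_n$ for $n\notin T$. Define
$$Z^\alpha:=-\frac{\bar H^{-1}}N\sum_{n\in T}\xi_n^\alpha g_n(\theta_*).$$
We can write $Z^\alpha=Z^0+\sum_j\alpha_jV_j$, where
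$$V_j:=-\frac{\bar H^{-1}}N\sum_{i\in S_j}\sum_n(\zeta_{in}'-\zeta_{in})g_n(\theta_*).$$

We claim that $u^\alpha=Z^\alpha+o_P(h)$. Lemma 1 and its proof, with $\sigma=o(h)$, give
$$u^\alpha=-\frac{\bar H^{-1}}N\sum_n\xi^\alpha_ng_n(\theta^0)+o_P(h).$$
When $\|\theta^0-\theta_*\|\le N^{-1/4}$, we have
$$\|g_n(\theta^0)-g_n(\theta_*)\|\le d_n:=C\big(N^{-1/4}+1\{n\in\mathcal N_{\theta_*}(N^{-1/4})\}\big).$$
Condition on the data, on $S$, and on the draws outside $S$. Replacing $\theta^0$ by $\theta_*$ changes the average by a centered term. Its variance is at most $C\kappa N^{-3}\sum_{n\in S}d_n^2$ for CV, and at most $|S|N^{-3}\sum_nd_n^2$ for the bootstrap. Both bounds have expectation $O(h^2N^{-1/4})$.

It remains to drop the indices outside $T$. For CV they contribute nothing. For the bootstrap they contribute
$$-\frac{|S|}{N^2}\sum_{n\notin T}g_n(\theta_*)=O_P(pN^{-1/2})=o_P(h).$$
This proves the claim, and it also shows that $Z^\alpha=O_P(h)$. Choose $\epsilon_N\to0$ such that $\epsilon_Nh\ge1/N$ and $\mathbb P(\max_\alpha\|u^\alpha-Z^\alpha\|>\epsilon_Nh)\to0$.

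*Step 2: reduction to a fixed center.* By Eq. 6, there is a sequence $c_N'\to0$ such that, outside an event of vanishing probability, $\|\Delta\hat\theta\|\le c_N\sigma$ implies
$$\Big\|\sum_\alpha(-1)^{|\alpha|}R(\theta^0,u^\alpha,w^\alpha)\Big\|\le c_N'\sigma.$$

Fix $K\ge1$. Let $A_\vartheta$ be the event that $\max_\alpha\|Z^\alpha\|\le Kh$ and
$$\Big\|\sum_\alpha(-1)^{|\alpha|}R(\theta,z^\alpha,w^\alpha)\Big\|\le c_N'\sigma$$
for some $\theta$ and $(z^\alpha)$ with $\|\theta-\vartheta\|\le1/N$ and $\|z^\alpha-Z^\alpha\|\le\epsilon_Nh$.

By Eq. 2, $A_\vartheta\in\mathcal F_\vartheta$ at scale $s=(K+2)h$. If $\max_{\vartheta\in\Gamma}\mathbb P(A_\vartheta)\to0$, then Lemma 6 with $v=w^0$ gives
$$\limsup\mathbb P(\|\Delta\hat\theta\|\le c_N\sigma)\le\limsup\mathbb P\big(\max_\alpha\|Z^\alpha\|>Kh\big).$$
The right side tends to zero as $K\to\infty$. It therefore suffices to show that $\mathbb P(A_\vartheta)\to0$ along an arbitrary deterministic sequence $\vartheta\in\Gamma$.

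*Step 3: reduction to an independent sum.* Split $w^\alpha=w^\alpha1_T+w1_{T^c}$, and recall that $R$ is linear in the weights. By the Cauchy–Schwarz inequality, $\mathbb E\sum_{n\in T}(w_n^\alpha)^2\le C\sqrt p\,N$. Lemma 4(a) then gives
$$\sup_{\|\theta-\vartheta\|\le1/N,\ \|z\|\le(K+1)h}\|R(\theta,z,w^\alpha1_T)\|=O_P(p^{1/4}\sigma).$$

Let $\mathcal H$ be generated by the resampling variables and the observations in $T$. Condition on $\mathcal H$, and suppose that $\max_\alpha\|Z^\alpha\|\le Kh$. The observations outside $T$ remain IID with their original law. Over the ranges of $\theta$ and $z^\alpha$ in $A_\vartheta$, Eq. 2 shows that $\varepsilon_n(\theta,z^\alpha)-\varepsilon_n(\vartheta,Z^\alpha)$ has envelope
$$C_Kh^m\Big(\epsilon_N1\{n\in\mathcal N_\vartheta((K+2)h)\}+1\{n\in\mathcal N_\vartheta(2\epsilon_Nh)\cup\mathcal N_{\vartheta+Z^\alpha}(2\epsilon_Nh)\}\Big).$$
The second indicator covers every case in which one of the indicators in $\tau$ changes. The envelope has second moment at most $C_K\epsilon_Nh^{2m+1}$. By Lemma 4(a), uniformly over those ranges,
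$$R(\theta,z^\alpha,w1_{T^c})=R(\vartheta,Z^\alpha,w1_{T^c})+O_P(\sqrt{\epsilon_N}\,\sigma).$$

Consequently, on $A_\vartheta$ we have $\|\Lambda\|\le c_N'\sigma+o_P(\sigma)$, where
$$\Lambda:=\frac1N\sum_{n\notin T}w_n\big(\ell_n-\mathbb E[\ell_n\mid\mathcal H]\big),\qquad\ell_n:=\sum_\alpha(-1)^{|\alpha|}\varepsilon_n(\vartheta,Z^\alpha).$$

*Step 4: the sum is not small.* The alternating sum annihilates polynomials of degree $m$ in $Z^\alpha$. Hence
$$\ell_n=-x_n\sum_l\frac{b_l}{m!}\sum_\alpha(-1)^{|\alpha|}\big(y_n-x_n^T\vartheta-a_l-x_n^TZ^\alpha\big)_+^m.$$
The $l$-th term vanishes unless $|y_n-x_n^T\vartheta-a_l|\le BKh$. For large $N$, different knots therefore do not interact.

By Assumption 4 and the Lipschitz bound on $f$, there are a knot $a_l$ and a set $\mathcal X$ of covariates of positive probability with the following property. For $x\in\mathcal X$, we have $\|x\|\ge c$, and $f(\cdot\mid x)\ge c$ on a fixed neighborhood of $a_l+x^T\theta_*$. We take $\Omega_*$ small enough that this neighborhood contains all relevant values of $y$.

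For a given $x$, the two smallest of the numbers $x^TZ^\alpha$ differ by $d(x):=\min_j|x^TV_j|$. While $y-x^T\vartheta-a_l$ lies between them, exactly one term of the inner sum is nonzero. Integrating over this interval gives, for $n\notin T$,
$$\mathbb E\big[\|\ell_n\|^2\mid\mathcal H\big]\ge c\int_{\mathcal X}d(x)^{2m+1}\,dP_x,\tag{13}$$
where $P_x$ is the law of the covariate.

Next we bound $d(x)$ from below. Fix $x\in\mathcal X$ and condition on the data only. Then $Nx^TV_j$ is a sum over $i\in[N]$ of independent, centered, bounded terms. In either scheme its variance is at least $cp\kappa=c(Nh)^2$ whenever the sample covariance of the $g_n(\theta_*)$ is at least $\Sigma/2$. The latter event has probability tending to one. The Berry–Esseen theorem gives, for every fixed $\epsilon>0$ and uniformly in $x\in\mathcal X$,
$$\mathbb P(d(x)\le\epsilon h)\le C\epsilon+o(1).$$
By Fubini's theorem and Markov's inequality, outside an $\mathcal H$-measurable event of probability $C\epsilon+o(1)$, we have $d(x)>\epsilon h$ on at least half of the $P_x$-mass of $\mathcal X$. The right side of Eq. 13 is then at least $c_\epsilon h^{2m+1}$.

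Also $\|\mathbb E[\ell_n\mid\mathcal H]\|\le C_Kh^{m+1}$. So some coordinate of $\ell_n$ has conditional variance at least $c'_\epsilon h^{2m+1}$, and its third absolute central moment is at most $C_Kh^{3m+1}$. By Lemma 5(a), $\sum_{n\notin T}w_n^2\ge cN$ with probability tending to one, and $\sum_nw_n^3=O_P(N)$.

Given $\mathcal H$, this coordinate of $\Lambda$ is therefore an independent sum with standard deviation at least $c''_\epsilon\sigma$. By the Berry–Esseen theorem, its law is within Kolmogorov distance $O_P((Nh)^{-1/2})=o_P(1)$ of a normal law. Together with Step 3, this gives $\limsup\mathbb P(A_\vartheta)\le C\epsilon$. Letting $\epsilon\to0$ completes the proof. ∎

### Proof of Proposition 1

Take $p=1$ in the proof of Lemma 1, so that $h=\sqrt\kappa/N$ and $A_1=\hat H$. With probability tending to one, $A_0=0$.

All derivatives of $g_n$ of order above $m$ are zero. The terms $u_j^\circ$ of the HOIJ therefore come from the recursion in that proof, with $\Pi-Q$ in place of $\Pi$. Since $Q$ is homogeneous of degree $m+1$,
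$$u_j=u_j^\circ\quad(j\le m),\qquad u_{m+1}=u_{m+1}^\circ-\hat H^{-1}Q(u_1).\tag{14}$$
For $j\ge m+2$, $u_j^\circ=O_P(h^j)=o_P(\sigma(1))$. Lemma 1 now gives the expansion.

Given the data, $u_1/h$ is a sum of independent centered terms bounded by $C/\sqrt\kappa$. Its covariance is $\bar H^{-1}\Sigma\bar H^{-1}+o_P(1)$ times a deterministic factor in $[1,2]$. By the Lindeberg theorem, every subsequence has a further subsequence along which $u_1/h$ converges to a nondegenerate Gaussian vector.

A nonzero polynomial vanishes only on a null set. So, if $Q\not\equiv0$, both $\|Q(u_1)\|/h^{m+1}$ and its reciprocal are $O_P(1)$. Finally, $\sigma(1)=\kappa^{-1/4}h^{m+1}=o(h^{m+1})$. ∎

### Proof of Proposition 2

We have
$$\psi_\nu(s)=\frac1{2\nu}\sum_lb_l1\{-\nu\le s-a_l<\nu\}.$$
Consider the coefficients of $\hat Q$ with $\hat\theta$ replaced by any $\theta$ such that $\|\theta-\theta_*\|\le\nu$. Their means are within $C\nu$ of the coefficients of $Q$. Their summands have envelope $C\nu^{-1}1\{n\in\mathcal N_{\theta_*}(2\nu)\}$, so Lemma 4(a) bounds their fluctuations uniformly by $O_P((N\nu)^{-1/2})$. Since $\|\hat\theta-\theta_*\|=o_P(\nu)$, the coefficients of $\hat Q-Q$ are $O_P(N^{-1/3})$. They do not depend on $w$.

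Take $p=1$. With probability tending to one over the data, $\hat\theta^+-\hat\theta$ is the polynomial $U$ with $\hat Q$ in place of $Q$. Use Eq. 14 for $m\ge1$, and the formula $u_1=-A_1^{-1}\Xi_0$ for $m=0$. In both cases,
$$\big(\mathbb E_w\|\hat\theta^+(w)-\hat\theta-U\|^2\big)^{1/2}=O_P(N^{-1/3}h^{m+1}).$$
This is $o_P(\sigma(1))$, because $\sigma(1)\ge N^{-1/4}h^{m+1}$. Now apply Lemma 1. ∎

### Proof of Proposition 3

Take $p=1$. On the event $\|\hat H-\bar H\|>\lambda/2$, which depends only on the data and has vanishing probability, we may redefine $\theta_j:=\hat\theta$.

Let $t_0\le t\le N^{1/24}$. By Lemmas 1, 5 and 6, with probability at least $1-C_qt^{-q}$, we have $\hat\theta\in\Omega_*$, $\|\hat H-\bar H\|\le\lambda/2$, and
$$\|\hat\theta(w)-\hat\theta\|\le th,\qquad\|H(\hat\theta,w)-\hat H\|\le th,\qquad\sum_{n\in\mathcal N_{\hat\theta}(2th)}w_n\le t^2Nh.$$
For $n\notin\mathcal N_{\hat\theta}(2th)$, the map $\theta\mapsto\psi'(y_n-x_n^T\theta)$ is Lipschitz on the ball $\|\theta-\hat\theta\|\le2th$. The remaining terms are bounded. Hence $\|H(\theta,w)-\hat H\|\le Ct^2h$ on that ball.

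Since $m\ge1$, the increments of $G(\cdot,w)$ along segments are integrals of $H(\cdot,w)$, and $G(\hat\theta(w),w)=0$. Each step therefore multiplies the distance to $\hat\theta(w)$ by at most $Ct^2h<1$, and the iterates stay in the ball. Thus
$$\|\theta_j-\hat\theta(w)\|\le C^jt^{2j+1}h^{j+1}.$$
The iterates always lie in $\Omega_\theta$, so the criterion at the start of this appendix gives $\|\theta_j-\hat\theta(w)\|\prec h^{j+1}$, with constants depending on $j$. Markov's inequality over the data finishes the proof. ∎
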